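\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cR}{\mathcal{R}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\fro}[1]{\|#1\|_F}\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\wn}[1]{\|#1\|_{\bW}}\newcommand{\ws}[1]{\|#1\|_{\bW,*}}
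\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Sharp rates and optimal sampling patterns for\\ weighted completion of approximately low-rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study completion of $d\times d$ matrices of max-norm at most $\gamma$, under Gaussian noise of level $\sigma$, in the universal model of Foucart, Needell, Pathak, Plan and Wootters. The sampling pattern is fixed before the matrix is chosen, and squared error is averaged against a rank-one weight $\bp\bq^T$. Their lower bound covers only flat weights. We show that it is false for general weights, and we find the correct rates up to absolute constants. Sort the probability vectors $\bp,\bq$ in decreasing order. Under explicit upper and lower limits on the sampling density and on $\sigma/\gamma$, taking $m$ samples in proportion to the weights has risk of order $\gamma\sigma\sqrt{\sum_i i(p_i+q_i)/m}$. Under similar limits, the best of all patterns with $m$ entries has risk of order $\gamma\sigma\sum_i\sqrt i\,(p_i+q_i)/\sqrt m$, which can be polynomially smaller. For uniform weights and an average of $D$ entries per row, $2\le D\le d/12$, we determine the best risk at every noise level: it is of order $\min\{\gamma^2,\ \gamma\sigma/\sqrt D+\gamma^2\log(D)/D\}$. All three rates are attained by semidefinite programming.
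\end{abstract}

\section{Introduction}

In \emph{matrix completion} one sees noisy entries of a matrix $\bM$ on a set $\Omega\subseteq[d]\times[d]$ and must estimate the rest. Foucart, Needell, Pathak, Plan and Wootters~\cite{FNPPW} studied a version with two distinctive features. The error is measured against a rank-one weight matrix, so some rows and columns count more than others. The guarantee is also \emph{universal}: one pattern must work for every admissible matrix, including matrices built with knowledge of the pattern. We ask how far their results for approximately low-rank matrices, that is, for the max-norm ball, can be improved.

\begin{question}\label{q}
Given a rank-one weight and a budget of $m$ entries, what is the smallest achievable weighted error over the max-norm ball? Does sampling in proportion to the weights achieve it?
\end{question}

\subsection{Background and motivation}

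Let $\bW$ be rank one, with entries in $[1/d,1]$ summing to $m$. Include each $(i,j)$ in $\Omega$ independently with probability $W_{ij}$, and let $\mx{\bM}\le\gamma$. (In \cite{FNPPW}, $\gamma$ is written $\beta\sqrt r$.) The upper bound stated in \cite{FNPPW} for the weighted mean squared error has order
\begin{equation}\label{eq:old}
\gamma\sigma\sqrt{\frac{d\log d}{m}}+\gamma^2\sqrt{\frac dm}\,\log d .
\end{equation}
Their lower bound has order $\gamma\sigma\sqrt{d/m}$. It requires $\bW$ to be \emph{flat}, meaning that all its entries agree up to a constant factor, and they note that their argument does not appear to extend to other weights.

This leaves three gaps. There is no lower bound for non-flat weights. The lower bound concerns one way of drawing $\Omega$, so a better pattern might exist. Finally, the lower bound vanishes with the noise, while \eqref{eq:old} does not.

\subsection{Our results}

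We close each gap up to absolute constants, in the ranges specified in Section~\ref{sec:results}.
\begin{itemize}
\item For proportional sampling, the dimension $d$ must be replaced by the expected position of a random row or column in the list sorted by weight. This can be polynomially smaller than $d$, so the lower bound of \cite{FNPPW} does not hold for general weights.
\item Proportional sampling is not optimal. One should sample the $(i,j)$ entry with probability proportional to $W_{ij}\sqrt{\max(i,j)}$, after sorting. We prove a matching lower bound for \emph{every} pattern of the same size.
\item For uniform weights we determine the best risk at all noise levels. Without noise it is of order $\gamma^2\log(D)/D$, where $D=m/d$. The logarithm is the price of universality: it disappears if the matrix is fixed before the samples are drawn.
\end{itemize}
The first two results exclude very sparse and very dense sampling, and very small and very large noise. In particular, we do not determine the noiseless rate for non-flat weights.

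\subsection{Organization}
Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:related} compares them with earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} develop general upper and lower bounds. Sections~\ref{sec:prop}, \ref{sec:best} and~\ref{sec:flat} apply them to the three settings above.

\section{Set-up and Preliminaries}\label{sec:prelims}

\subsection{Notation}
We write $\circ$ for the entrywise product and $\bX^{(a)}$ for an entrywise power. The matrix $\bX_\Omega$ is $\bX$ with the entries outside $\Omega$ set to zero. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\fro{\cdot}$. The max-norm $\mx{\bX}$ is the least $\gamma$ for which one can write $X_{ij}=\ip{\bu_i}{\bv_j}$ with $\|\bu_i\|_2\le1$ and $\|\bv_j\|_2\le\gamma$. It bounds every entry of $\bX$.

For a nonnegative matrix $\bW$, put
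\[
\wn{\bX}=\fro{\bW^{(1/2)}\circ\bX},\qquad \ws{\bX}=\|\bW^{(1/2)}\circ\bX\|_* .
\]
The \emph{mass} of $\bW$ is the sum of its entries. If $\bW$ has rank one and mass $w$, then rescaling the vectors $\bu_i,\bv_j$ shows that
\begin{equation}\label{eq:nucmax}
\ws{\bX}\le\sqrt w\,\mx{\bX}.
\end{equation}
We write $\Omega\sim\bW$ when each $(i,j)$ lies in $\Omega$ independently with probability $W_{ij}$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants. Logarithms are natural unless a base is shown.

\subsection{Formal set-up}
Fix $d\ge2$, $\gamma>0$, $\sigma\ge0$, and probability vectors
\[
p_1\ge\dots\ge p_d>0,\qquad q_1\ge\dots\ge q_d>0 .
\]
Every positive rank-one weight is a multiple of such a $\bp\bq^T$ after permuting rows and columns. We observe $\bY_\Omega$, where $\bY=\bM+\bZ$ and $\bZ$ has independent $\mathcal N(0,\sigma^2)$ entries. The loss, and the \emph{universal risk} of the pattern $\Omega$, are
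\[
\cL(\bQ)=\sum_{i,j}p_iq_jQ_{ij}^2,\qquad
\cR(\Omega)=\inf_{\hat\bM}\ \sup_{\mx{\bM}\le\gamma}\EE_{\bZ}\,\cL(\hat\bM-\bM).
\]
The infimum is over all estimators, which may be randomized and may depend on $\Omega,\bp,\bq,\gamma,\sigma$. The loss is the square of the normalized weighted error of \cite{FNPPW}. The supremum is taken after $\Omega$ has been fixed, even when $\Omega$ was drawn at random.

We group indices into \emph{levels} $I_t=\{i\in[d]:2^{t-1}<i\le2^t\}$, for $0\le t\le\lceil\log_2d\rceil$. For a set $I$ of indices, $p(I)=\sum_{i\in I}p_i$, and similarly for $q$.

\subsection{Useful theorems}

\begin{theorem}[Grothendieck's inequality; see \cite{SS}]\label{thm:groth}
For every matrix $\bA$, we have $\sup_{\mx{\bQ}\le1}\ip{\bA}{\bQ}\le 2\max_{\mathbf x,\mathbf y}\mathbf x^T\bA\mathbf y$, where $\mathbf x,\mathbf y$ range over sign vectors.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.1]{BvH}}]\label{thm:bvh}
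There is an absolute constant $C_0$ with the following property. If $\bN$ has at most $n$ rows and at most $n$ columns, and has independent $\mathcal N(0,b_{ij}^2)$ entries, then
\[
\EE\|\bN\|\le C_0\Big(\max\Big\{\max_i\sum_jb_{ij}^2,\ \max_j\sum_ib_{ij}^2\Big\}^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log 2n}\Big).
\]
\end{theorem}
In the same setting, Gaussian concentration gives $\PP\{\|\bN\|>\EE\|\bN\|+u\}\le\exp(-u^2/(2\max b_{ij}^2))$ for $u\ge0$.

\section{Results}\label{sec:results}

The rates are governed by two parameters of the weights:
\[
G=\sum_{i=1}^d i\,(p_i+q_i),\qquad H=\sum_{i=1}^d\sqrt i\,(p_i+q_i).
\]
They satisfy $H^2\le2G\le2(d+1)$, and $H^2\asymp G\asymp d$ for flat weights. Call a number $D$ \emph{admissible} if
\begin{equation}\label{eq:adm}
D\ge\log 2d\qquad\text{and}\qquad\frac{\log(2+D)}{\sqrt D}\le\frac\sigma\gamma\le\sqrt D .
\end{equation}
The main regime of \cite{FNPPW} is $\sigma=\beta$, $\gamma=\beta\sqrt r$. There, every $D\ge\max\{\log2d,\ Cr\log^2 2r\}$ is admissible, for an absolute constant $C$. For comparison, \eqref{eq:old} improves on the trivial bound $\gamma^2$ only when $m/d\gtrsim\log^2d$.

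\subsection{Case study: proportional sampling}

\begin{theorem}\label{thm:prop}
Let $\bW=m\,\bp\bq^T$ have entries at most $1/2$, and suppose that $D_*=mG/d^2$ is admissible. Then
\[
\EE_{\Omega\sim\bW}\,\cR(\Omega)\asymp\gamma\sigma\sqrt{\frac Gm}.
\]
\end{theorem}
The quantity $D_*$ is an effective degree. It lies between half the smallest expected row degree and $2m/d$.

\subsection{Case study: the best pattern}

\begin{theorem}\label{thm:best}
Suppose that $D=m/d$ is admissible and that
\begin{equation}\label{eq:sparse}
m\,p_iq_j\sqrt{\max(i,j)}\le H/16\qquad\text{for all }i,j.
\end{equation}
Then
\[
\min_{|\Omega|\le m}\cR(\Omega)\asymp\frac{\gamma\sigma H}{\sqrt m}.
\]
The lower bound needs only \eqref{eq:sparse} and $\sigma\le\gamma\sqrt D$. The upper bound is attained with probability at least $1/2$ by independent sampling with probabilities of order $m\,p_iq_j\sqrt{\max(i,j)}/H$.
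\end{theorem}
Condition \eqref{eq:sparse} says that these probabilities are at most a small constant. Some density restriction is needed in both theorems, since a fully observed matrix has risk at most $\sigma^2$.

\begin{example}\label{ex}
Take $\sigma=\gamma=1$ and $\bW=\bw\bw^T$, where the first $\lceil d^{2/3}\rceil$ entries of $\bw$ equal $1/4$ and the others equal $d^{-1/2}$. For large $d$ this weight is allowed in \cite{FNPPW}. The light rows carry a fraction of order $d^{-1/6}$ of the mass, so
\[
m\asymp d^{4/3},\qquad G\asymp d^{5/6},\qquad H\asymp d^{1/3},\qquad D_*\asymp d^{1/6}.
\]
For large $d$ we have $H\ge\lceil d^{2/3}\rceil^{1/2}$, which gives \eqref{eq:sparse}, and both theorems apply. The three rates are
\[
\sqrt{d/m}\asymp d^{-1/6},\qquad \EE_{\Omega\sim\bW}\cR(\Omega)\asymp d^{-1/4},\qquad \min_{|\Omega|\le m}\cR(\Omega)\asymp d^{-1/3}.
\]
So the flat-weight lower bound fails by a power of $d$, and proportional sampling is itself suboptimal by a power of $d$.
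\end{example}

\subsection{Case study: uniform weights at every noise level}

\begin{theorem}\label{thm:flat}
Let $\bp$ and $\bq$ be uniform and let $2\le D\le d/12$. For every $\sigma\ge0$,
\[
\min_{|\Omega|\le Dd}\cR(\Omega)\asymp\min\Big\{\gamma^2,\ \frac{\gamma\sigma}{\sqrt D}+\frac{\gamma^2\log D}{D}\Big\}.
\]
\end{theorem}

In all three theorems the upper bound is attained by an estimator that solves $O(\log d)$ semidefinite programs, or by the zero estimator when the rate is $\gamma^2$. The good patterns are obtained by random sampling. Unlike \cite{FNPPW}, we do not give an efficient way to certify that a particular draw is good.

\section{Related Work}\label{sec:related}

\subsection{Universal completion over the max-norm ball}
Heiman, Schechtman and Shraibman~\cite{HSS} obtain noiseless risk $O(\gamma^2/\sqrt D)$ from Ramanujan patterns. They also use graph sparsifiers to design patterns for a given weight, and Lee and Shraibman~\cite{LS} choose weights for a given pattern. The best noiseless bound we know of is due to Foygel and Srebro~\cite{FS}, who combine the Rademacher bound of \cite{SS} with the optimistic rates of \cite{SST} to get $O(\gamma^2\log^3(D)/D)$ for random samples. Theorem~\ref{thm:flat} lowers the exponent of the logarithm from three to one, and shows that no pattern can lower it further.

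\subsection{Non-uniform sampling}
Cai and Zhou~\cite{CZ} analyze max-norm constrained least squares under general sampling distributions. They prove that its rate, of order $\sqrt{d/m}$ in $d$ and $m$, is minimax when the distribution is comparable to uniform. Negahban and Wainwright~\cite{NW} use a weighted nuclear norm under product sampling. Xi, Yu and Chen~\cite{XYC} obtain entrywise bounds for exactly low-rank matrices by working on well-chosen submatrices. We know of no earlier matching bounds over the max-norm ball for non-flat weights, either for proportional sampling or for the best pattern.

The sum $\sum_i ip_i$ is Massey's guessing entropy~\cite{Massey}. Arikan~\cite{Arikan} showed that it and $(\sum_i\sqrt i\,p_i)^2$ agree, up to logarithmic factors, with the exponentials of the R\'enyi entropies of orders $1/2$ and $2/3$.

\subsection{Techniques}
Lemma~\ref{lem:rip} splits a matrix into level sets, as in Haviv and Regev~\cite{HR}. It encodes them by corrections whose cost, over all scales, is paid by one potential. That scheme is due to Burstein, Iosevich and Krause~\cite{BIK1,BIK2,BIK3}, who apply it to bounded orthonormal systems using relative entropy. We use the log-determinant potential from online learning~\cite{Christiano,MHT}, which avoids a factor of $\log d$. The oracle inequality in Lemma~\ref{lem:block} follows the usual analysis of nuclear-norm penalties~\cite{KLT,NW}. The coloring in Lemma~\ref{lem:color} is related to the balanced colorings of Feige and Kogan~\cite{FK}.

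\section{General Upper Bounds}\label{sec:upper}

We cut the matrix into rectangles according to level and estimate each rectangle separately. On a rectangle, the estimator competes with the best low-rank approximation of $\bM$. The approximation errors of different rectangles are controlled by common sequences of eigenvalues, so they cannot all be large at once. This is what produces $G$ and $H$.

\subsection{Comparing the sampled and weighted norms}

\begin{lemma}\label{lem:rip}
Let $\bW\in[0,1]^{n_1\times n_2}$ have mass $w$, with $n_1,n_2\le n$, and let $\Omega\sim\bW$. With $K=192$, the nonnegative random variable
\[
\xi=\sup_{\mx{\bQ}\le1}\max\big\{\wn{\bQ}^2-K\fro{\bQ_\Omega}^2,\ \ \fro{\bQ_\Omega}^2-K\wn{\bQ}^2\big\}
\]
satisfies $\EE\,\xi\lesssim n\log(2+w/n)$.
\end{lemma}

\begin{proof}
\emph{Symmetrization.} Let $\Omega'$ be an independent copy of $\Omega$. By Jensen's inequality, the supremum of each of the two expressions has expectation at most $\EE\sup_\bQ(\fro{\bQ_{\Omega'}}^2-K\fro{\bQ_\Omega}^2)$. Let $S$ be the symmetric difference of $\Omega$ and $\Omega'$, and let $T=\Omega\setminus\Omega'$. Given $S$, the set $T$ is a uniformly random subset of $S$. Also $\EE|S|\le2w$. By concavity of the logarithm, it suffices to show that for each fixed $S$ of size $s$,
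\begin{equation}\label{eq:sym}
\EE_T\sup_{\mx{\bQ}\le1}\big(\fro{\bQ_S}^2-K\fro{\bQ_T}^2\big)\lesssim n\log(2+s/n).
\end{equation}
This is clear if $s\le n$. Otherwise set $l_*=\lceil\log_4(s/n)\rceil$, and $\delta_l=2^{-l}$ for $0\le l\le l_*$. Then $s\delta_{l_*}^2\le n$.

\emph{The potential.} Let $\cK$ be the set of symmetric matrices $\bA\succeq\bI$ of order $n_1+n_2$ with diagonal entries at most $2$. For $e=(i,j)$, write $A_e=A_{i,n_1+j}$. If $\mx{\bQ}\le1$, then the identity plus the Gram matrix of the vectors $\bu_i,\bv_j$ is an element of $\cK$ with $A_e=Q_e$ for all $e$. By Hadamard's inequality, $\Phi=\log\det$ takes values in $[0,2n\log2]$ on $\cK$. Its second derivative at $\bB\in\cK$, in a symmetric direction $\bE$, is
\[
-\fro{\bB^{-1/2}\bE\bB^{-1/2}}^2\le-\frac{E_{ab}^2}{B_{aa}B_{bb}}\le-\frac{E_{ab}^2}4\qquad\text{for all }a,b.
\]
Hence, if $\bA$ maximizes $\Phi$ over a closed convex subset of $\cK$ that contains $\bA'$, then
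\begin{equation}\label{eq:drop}
\Phi(\bA)-\Phi(\bA')\ge(A_e-A'_e)^2/8\qquad\text{for all }e.
\end{equation}

\emph{Encoding.} A \emph{clue} is a constraint $|A_e-z|\le\delta_l/2$, where $e\in S$, $0\le l\le l_*$ and $z\in\delta_l\mathbb Z\cap[-1,1]$. There are at most $N=6s\,2^{l_*}$ clues. If a set $F$ of clues can be satisfied in $\cK$, let $\bA^F$ be the unique maximizer of $\Phi$ subject to them, and put
\[
E(F,l)=\{e\in S:|A^F_e|\ge4\delta_l\}.
\]

Given $\bQ$, start from $F=\emptyset$ and run rounds $l=0,\dots,l_*$. In round $l$, as long as some $e\in S$ has $|A^F_e-Q_e|>2\delta_l$, add to $F$ a clue of width $\delta_l$ at $e$ that $\bQ$ satisfies. The set $F$ remains satisfiable. Each addition moves $A_e^F$ by more than $\delta_l$, so by \eqref{eq:drop} it lowers $\Phi(\bA^F)$ by at least $\delta_l^2/8$.

Suppose that round $l$ adds $N_l$ clues and ends with the set $F_l$. Then $\sum_lN_l\delta_l^2\le16n\log2\le12n$, and summing a geometric series gives
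\begin{equation}\label{eq:budget}
\sum_l\delta_l^2|F_l|\le16n .
\end{equation}
The stopping rule also gives
\begin{equation}\label{eq:sandwich}
\{e\in S:|Q_e|\ge6\delta_l\}\subseteq E(F_l,l)\subseteq\{e\in S:|Q_e|\ge2\delta_l\}.
\end{equation}

\emph{Union bound.} Let $\theta=\log(N/n)$, so that $0<\theta\lesssim\log(2+s/n)$. Define
\[
\eta_l=\max_F\Big(\tfrac14|E(F,l)|-|E(F,l)\cap T|-\theta|F|\Big),
\]
where $F$ ranges over all satisfiable sets of clues. For a fixed $E\subseteq S$ we have $\EE\exp(|E|/4-|E\cap T|)=((e^{1/4}+e^{-3/4})/2)^{|E|}\le1$. Therefore
\[
\EE e^{\eta_l}\le\sum_F(n/N)^{|F|}\le(1+n/N)^N\le e^n,
\]
and so $\EE\eta_l\le n$.

Finally, every $x\in[-1,1]$ satisfies
\[
x^2\le36\delta_{l_*}^2+144\sum_l\delta_l^2\mathbf 1_{|x|\ge6\delta_l}
\qquad\text{and}\qquad
\sum_l\delta_l^2\mathbf 1_{|x|\ge2\delta_l}\le x^2/3 .
\]
Combining these with \eqref{eq:budget} and \eqref{eq:sandwich},
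\begin{align*}
\fro{\bQ_S}^2&\le36n+576\sum_l\delta_l^2\big(|E(F_l,l)\cap T|+\theta|F_l|+\eta_l\big)\\
&\le192\fro{\bQ_T}^2+36n+576\Big(16\theta n+\sum_l\delta_l^2\eta_l\Big).
\end{align*}
The variables $\eta_l$ do not depend on $\bQ$, so \eqref{eq:sym} follows.
\end{proof}

\subsection{Estimating one rectangle}

\begin{lemma}\label{lem:block}
Let $\bW\in(0,1]^{n_1\times n_2}$ have rank one and mass $w$, with $n_1,n_2\le n$, and let $\Omega\sim\bW$. Put $\tau=(8C_0+4)\sigma\sqrt n$, and let $\hat\bM$ minimize
\[
\fro{(\bY-\bX)_\Omega}^2+\tau\ws{\bX}\qquad\text{subject to}\qquad\mx{\bX}\le\gamma .
\]
There is a random variable $\Xi\ge0$, depending only on $\Omega$ and $\bZ$, such that
\[
\wn{\hat\bM-\bM}^2\lesssim\wn{\bL-\bM}^2+\sigma^2kn+\Xi
\]
whenever $\mx{\bM},\mx{\bL}\le\gamma$ and $\operatorname{rank}\bL\le k$. Moreover,
\[
\EE\,\Xi\lesssim\gamma^2n\log(2+w/n)+\gamma\sigma\sqrt{n\min\{w,\ n\log2n\}} .
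\]
\end{lemma}

\begin{proof}
Let $\ell=\log2n$ and $S=\{(i,j):W_{ij}<\ell/n\}$. We treat the noise on $S$ and off $S$ separately.

Put $\zeta_1=\sup_{\mx{\bQ}\le1}\ip{\bZ_{\Omega\cap S}}{\bQ}$. By Theorem~\ref{thm:groth} and the bound for a maximum of $4^n$ Gaussians,
\[
\EE\zeta_1\lesssim\sigma\sqrt{n\,\EE|\Omega\cap S|}\le\sigma\sqrt{n\min\{w,n\ell\}} .
\]

Next put $\bN=\bW^{(-1/2)}\circ\bZ_{\Omega\setminus S}$ and $\zeta_2=(\|\bN\|-\tau/2)_+$. We claim that $\EE\zeta_2\lesssim\sigma$. Let $\mu^2$ be the largest row or column sum of the matrix $(\bW^{(-1)})_{\Omega\setminus S}$. Given $\Omega$, the entries of $\bN$ have variance at most $\sigma^2n/\ell$. Theorem~\ref{thm:bvh} gives $\EE_\bZ\|\bN\|\le C_0\sigma(\mu+\sqrt n)$, and hence
\[
\zeta_2\le\big(\|\bN\|-\EE_\bZ\|\bN\|-2\sigma\sqrt n\big)_++C_0\sigma(\mu-3\sqrt n)_+ .
\]
By Gaussian concentration, the first term has mean at most $\sigma\sqrt n\,e^{-2\ell}/(2\ell)\le\sigma$. For the second, each row or column sum $U$ has mean at most $n$ and independent summands in $[0,n/\ell]$, so $\EE e^{\ell U/n}\le e^{2\ell}$. A union bound gives $\PP\{\mu^2>yn\}\le e^{(3-y)\ell}$. Thus $\EE(\mu-3\sqrt n)_+\le\EE(\mu^2-9n)_+\le1$, which proves the claim.

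Now let $\bD=\hat\bM-\bL$, so that $\mx{\bD}\le2\gamma$. Comparing the objective at $\hat\bM$ and at $\bL$ gives
\[
\fro{(\hat\bM-\bM)_\Omega}^2\le\fro{(\bL-\bM)_\Omega}^2+2\ip{\bZ_\Omega}{\bD}+\tau\big(\ws{\bL}-\ws{\hat\bM}\big).
\]
By \eqref{eq:nucmax},
\[
2\ip{\bZ_\Omega}{\bD}\le\tau\ws{\bD}+4\gamma\zeta_1+4\gamma\sqrt w\,\zeta_2 .
\]
If $\operatorname{rank}\bA\le k$, then $\|\bA\|_*+\|\bB\|_*-\|\bA+\bB\|_*\le2\sqrt{2k}\fro{\bB}$ for every $\bB$. To see this, split $\bB$ into its part orthogonal to the row and column spaces of $\bA$, and a remainder of rank at most $2k$. Since $\bW$ has rank one, we may apply this with $\bA=\bW^{(1/2)}\circ\bL$ and $\bB=\bW^{(1/2)}\circ\bD$. We obtain
\[
\fro{(\hat\bM-\bM)_\Omega}^2\le\fro{(\bL-\bM)_\Omega}^2+2\tau\sqrt{2k}\,\wn{\bD}+4\gamma\zeta_1+4\gamma\sqrt w\,\zeta_2 .
\]
Apply Lemma~\ref{lem:rip} to $(\hat\bM-\bM)/2\gamma$ and to $(\bL-\bM)/2\gamma$. With $\Xi=\gamma^2\xi+\gamma\zeta_1+\gamma\sqrt w\,\zeta_2$, the result is
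\[
\wn{\hat\bM-\bM}^2\lesssim\wn{\bL-\bM}^2+\sigma\sqrt{kn}\,\big(\wn{\hat\bM-\bM}+\wn{\bL-\bM}\big)+\Xi .
\]
The first assertion follows from the inequality of arithmetic and geometric means. The second follows from the three expectation bounds and $w\le n^2$.
\end{proof}

\subsection{Combining the rectangles}

\begin{lemma}\label{lem:sum}
Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ have sum at most $\gamma^2$. Let $(a_t)$ and $(b_t)$ be finite positive sequences with $a_{t+1}\ge\sqrt2\,a_t$. Then
\[
\sum_t\inf_{k\ge0}\,(ka_t+b_t\lambda_{k+1})\lesssim\Lambda,\qquad\text{where }\Lambda=\gamma\Big(\sum_ta_tb_t\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The integers $k\ge1$ with $b_t\lambda_k>ka_t$ form an initial segment $\{1,\dots,k_t\}$, possibly empty. We use $k=k_t$ in the $t$-th term. Note that $b_t\lambda_{k_t+1}\le(k_t+1)a_t$.

If $k_t=0$, the term is at most $\min\{a_t,\gamma^2b_t\}$. Those with $a_t\le\Lambda$ sum to at most $4\Lambda$, by geometric growth. Each of the others is at most $\gamma^2a_tb_t/\Lambda$, so they sum to at most $\Lambda$.

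If $k_t\ge1$, the term is at most $3k_ta_t$. For $1\le k\le\max_tk_t$, let $t(k)$ be the largest $t$ with $k_t\ge k$, and let $\nu_t=|\{k:t(k)=t\}|$. Then
\[
\sum_tk_ta_t=\sum_{k\ge1}\ \sum_{t:\,k_t\ge k}a_t\le4\sum_ka_{t(k)}=4\sum_t\nu_ta_t .
\]
The $\nu_t$ indices with $t(k)=t$ are distinct positive integers, and each satisfies $\lambda_k>ka_t/b_t$. Summing over all of them gives $\sum_t\nu_t^2a_t/b_t\le2\gamma^2$. By Cauchy--Schwarz, $\sum_t\nu_ta_t\le\sqrt2\,\Lambda$.
\end{proof}

Partition $[d]\times[d]$ into the rectangles
\[
B_t=I_t\times\bigcup_{t'\le t}I_{t'},\qquad B'_t=\Big(\bigcup_{t'<t}I_{t'}\Big)\times I_t ,
\]
ignoring the empty set $B_0'$. Both $B_t$ and $B_t'$ have sides of length at most $2^t$. Write $\rho_t=p(I_t)+q(I_t)$. Since $2^t<2i$ for $i\in I_t$,
\begin{equation}\label{eq:levels}
\sum_t2^t\rho_t\le2G,\qquad\sum_t2^{t/2}\rho_t\le\sqrt2\,H .
\end{equation}

\begin{theorem}[General upper bound]\label{thm:upper}
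Let $s_t=s\,2^{\alpha t}$, with $s>0$ and $\alpha\in\{0,1/2\}$. Sample each $(i,j)\in B_t\cup B_t'$ independently with probability $s_tp_iq_j$, assumed to be at most $1$. Let $\hat\bM$ be obtained by applying Lemma~\ref{lem:block} on each rectangle, with $n=2^t$. Then, with $w_t=s_t\rho_t$,
\begin{align*}
\EE_{\Omega,\bZ}\sup_{\mx{\bM}\le\gamma}\cL(\hat\bM-\bM)\lesssim{}&\gamma\sigma\Big(\sum_t\frac{2^t\rho_t}{s_t}\Big)^{1/2}\\
&+\sum_t\frac{\gamma^22^t\log(2+w_t/2^t)+\gamma\sigma\sqrt{2^t\min\{w_t,\,2^t\log2^{t+1}\}}}{s_t}.
\end{align*}
In particular, the right side bounds $\EE\,\cR(\Omega)$ up to a constant.
\end{theorem}

\begin{proof}
Write $M_{ij}=\ip{\bu_i}{\bv_j}$ with $\|\bu_i\|_2\le1$ and $\|\bv_j\|_2\le\gamma$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_jq_j\bv_j\bv_j^T$, padded with zeros. Their sum is at most $\gamma^2$. Let $\bP_k$ project onto the top $k$ eigenvectors. The matrix $L_{ij}=\ip{\bP_k\bu_i}{\bv_j}$ has rank at most $k$ and max-norm at most $\gamma$. For every row $i$ it satisfies
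\[
\sum_jq_j(M_{ij}-L_{ij})^2\le\lambda_{k+1}.
\]

On $B_t$ the sampling probabilities form a rank-one matrix of mass at most $w_t$. Divide the conclusion of Lemma~\ref{lem:block} by $s_t$. The contribution of $B_t$ to the loss is then at most a constant times
\[
\inf_{k\ge0}\Big(k\,\frac{\sigma^22^t}{s_t}+\rho_t\lambda_{k+1}\Big)+\frac{\Xi_t}{s_t},
\]
where $\Xi_t$ does not depend on $\bM$. The sequence $(\lambda_k)$ is the same for every $t$. So Lemma~\ref{lem:sum}, with $a_t=\sigma^22^t/s_t$ and $b_t=\rho_t$, bounds the sum of the infima by the first term in the theorem. (If $\sigma=0$, the infima vanish.) The means of the $\Xi_t$ give the second term. The rectangles $B_t'$ are handled in the same way, with rows and columns exchanged.
\end{proof}

\section{General Lower Bounds}\label{sec:lower}

Both lemmas in this section hold for an arbitrary fixed pattern. Let $\Omega_i$ denote the set of observed columns in row $i$.

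The first lemma divides the max-norm budget among several groups of rows. Each group receives random signs, at a rank and amplitude suited to how heavily it is sampled.

\begin{lemma}\label{lem:lower}
Let $\sigma>0$. Let $(J_t)$ be a finite family of disjoint sets of rows, let $x_t,D_t>0$, and put $\Gamma=\sum_tx_t^2/D_t$. Suppose that
\begin{equation}\label{eq:amp}
\sigma x_t\le5\gamma D_t\sqrt\Gamma\qquad\text{for all }t.
\end{equation}
Let $J_t^\circ=\{i\in J_t:|\Omega_i|\le2D_t\text{ and }q(\Omega_i)\le3/4\}$. Then
\[
\cR(\Omega)\gtrsim\frac{\gamma\sigma}{\sqrt\Gamma}\sum_t\frac{x_t}{D_t}\,p(J_t^\circ).
\]
\end{lemma}

\begin{proof}
Set
\[
\kappa_t=\frac{\gamma x_t}{\sigma\sqrt\Gamma},\qquad k_t=\lceil\kappa_t\rceil,\qquad
h_t^2=\frac{\sigma^2\kappa_t}{10D_t}=\frac{\gamma\sigma x_t}{10D_t\sqrt\Gamma}.
\]
Then $\sum_t\kappa_th_t^2=\gamma^2/10$, and $h_t^2\le\gamma^2/2$ by \eqref{eq:amp}. Choose independent uniform colors $c_t(j)\in[k_t]$ and independent uniform signs $\varepsilon_{i,c}$. Define
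\[
M_{ij}=h_t\,\varepsilon_{i,c_t(j)}\qquad\text{for }i\in J_t,
\]
and set all other rows to zero.

We first check that $\mx{\bM}\le\gamma$. If $\kappa_t>1$, the rows in $J_t$ factor through the vectors $(\varepsilon_{i,c})_c/\sqrt{k_t}$ and $h_t\sqrt{k_t}\,\mathbf e_{c_t(j)}$. They therefore have squared max-norm at most $k_th_t^2\le2\kappa_th_t^2$. All groups with $\kappa_t\le1$ have constant rows, so together they have squared max-norm at most $\gamma^2/2$. The squared max-norm is subadditive when blocks of rows are stacked, as one sees by taking direct sums of factorizations. Hence $\mx{\bM}^2\le\gamma^2/5+\gamma^2/2\le\gamma^2$.

Now fix $i\in J_t^\circ$ and $j\notin\Omega_i$. Reveal to the estimator all colors, and all signs except $\varepsilon_{i,c_t(j)}$. The hidden sign appears in $V$ observations, where $\EE V=|\Omega_i|/k_t\le2D_t/\kappa_t$. Its two values give Gaussian laws at total variation distance at most $h_t\sqrt V/\sigma$. Any estimate of a uniform sign has mean squared error at least one minus this distance. By Jensen's inequality,
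\[
\EE(\hat M_{ij}-M_{ij})^2\ge h_t^2\Big(1-\frac{h_t\sqrt{\EE V}}\sigma\Big)\ge h_t^2\big(1-5^{-1/2}\big)\ge\frac{h_t^2}2 .
\]
The columns outside $\Omega_i$ have $q$-mass at least $1/4$. So the Bayes risk is at least $\frac18\sum_th_t^2\,p(J_t^\circ)$, and this is a lower bound on $\cR(\Omega)$.
\end{proof}

The second lemma needs no noise. It builds a matrix that vanishes on $\Omega$, and so it depends on universality.

\begin{lemma}\label{lem:color}
Let $\bp,\bq$ be uniform, $2\le D\le d/12$ and $|\Omega|\le Dd$. For every $\sigma\ge0$, we have $\cR(\Omega)\gtrsim\gamma^2\log(D)/D$.
\end{lemma}

\begin{proof}
Put $h=2D$ and $k=\lceil4h/\log h\rceil$. At least $d/2$ rows have $|\Omega_i|\le h$. Color the columns independently and uniformly with $k$ colors. For such a row, let $X$ count the colors that do not appear on $\Omega_i$. Since $k\ge2$,
\[
\EE X\ge k(1-1/k)^h\ge k\,4^{-h/k}\ge k/\sqrt h\ge1 .
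\]
Since $1-2/k\le(1-1/k)^2$, we also have $\EE X^2\le\EE X+(\EE X)^2$. Therefore $\PP\{X>0\}\ge(\EE X)^2/\EE X^2\ge1/2$.

Whenever $X>0$, give the row its first missing color. Let $M_{ij}=\gamma$ if row $i$ is colored and column $j$ has the same color, and let $M_{ij}=0$ otherwise. Then $\bM_\Omega=0$. Also $\mx{\bM}\le\gamma$, by factoring through the indicator vectors of the colors.

The color of row $i$ is independent of the colors of its unobserved columns, and there are at least $5d/6$ of these. Hence
\[
\EE\,\cL(\bM)\ge\frac12\cdot\frac12\cdot\frac56\cdot\frac{\gamma^2}k\gtrsim\frac{\gamma^2\log D}D .
\]
Fix a coloring that achieves this value. The matrices $\bM$ and $-\bM$ give identically distributed observations. By the parallelogram law, every estimator has expected loss at least $\cL(\bM)$ on one of them.
\end{proof}

\section{Case study: proportional sampling}\label{sec:prop}
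In this section we prove Theorem~\ref{thm:prop}.

\subsection{Upper bound}
Apply Theorem~\ref{thm:upper} with $\alpha=0$ and $s=m$. By \eqref{eq:levels}, the first term is $O(\gamma\sigma\sqrt{G/m})$, and $w_t/2^t\le2D_*d^2/4^t$. Consequently
\[
\sum_t2^t\log(2+w_t/2^t)\le\sum_t2^t\big(\log(2+D_*)+\log(1+2d^2/4^t)\big)\lesssim d\log(2+D_*).
\]
For the last term we use $w_t\le2m$ and sum a geometric series. Since $\sqrt{G/m}=(d/m)\sqrt{D_*}$, we obtain
\begin{equation}\label{eq:propupper}
\EE\,\cR(\Omega)\lesssim\frac dm\Big(\gamma\sigma\sqrt{D_*}+\gamma^2\log(2+D_*)+\gamma\sigma\sqrt{\min\{m/d,\ \log2d\}}\Big).
\end{equation}
This holds for every $\sigma\ge0$ and every $\bW=m\bp\bq^T$ with entries at most $1$. When $D_*$ is admissible, the first term dominates the other two.

\subsection{Lower bound}
By transposing if necessary, assume $\sum_iip_i\ge G/2$. We group the rows by expected degree. For $t\in\mathbb Z$ let
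\[
J_t=\{i:2^{t-1}<mp_i\le2^t\},\qquad D_t=2^t,\qquad x_t=p(J_t),
\]
and keep only the nonempty groups. Since $\bp$ is sorted, $\sum_{i,i'}\min(p_i,p_{i'})=\sum_i(2i-1)p_i\ge G/2$. Hence
\[
\frac G{2m}\le\sum_{i,i'}\frac{p_ip_{i'}}{m\max(p_i,p_{i'})}
\le2\sum_{t,t'}\frac{x_t}{2^{t/2}}\cdot\frac{x_{t'}}{2^{t'/2}}\cdot2^{-|t-t'|/2}\le12\,\Gamma ,
\]
where the last step uses $\sum_{u\in\mathbb Z}2^{-|u|/2}\le6$. Also $x_t/D_t\le d/m$, so
\[
\frac{\sigma x_t}{D_t\sqrt\Gamma}\le\sigma\sqrt{24/D_*}\le5\gamma .
\]
This verifies \eqref{eq:amp}.

By Markov's inequality, row $i\in J_t$ has $|\Omega_i|\le\frac32mp_i$ with probability at least $1/3$. In that case $|\Omega_i|\le2D_t$ and $q(\Omega_i)\le\frac32mp_iq_1\le\frac34$. So $\EE\,p(J_t^\circ)\ge x_t/3$, and Lemma~\ref{lem:lower} gives
\[
\EE\,\cR(\Omega)\gtrsim\gamma\sigma\sqrt\Gamma\gtrsim\gamma\sigma\sqrt{G/m}.\tag*{\qedsymbol}
\]

\section{Case study: the best pattern}\label{sec:best}
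In this section we prove Theorem~\ref{thm:best}.

\subsection{Upper bound}
Apply Theorem~\ref{thm:upper} with $\alpha=1/2$ and $s=m/(6H)$. The sampling probabilities are at most $1$ by \eqref{eq:sparse}. By \eqref{eq:levels},
\[
\EE|\Omega|\le\sum_tw_t\le\frac m4,\qquad\sum_t\frac{2^t\rho_t}{s_t}\lesssim\frac{H^2}m .
\]
In the remaining terms we use $w_t\le m$ and $\sum_t2^{t/2}\log(2+m/2^t)\lesssim\sqrt d\,\log(2+D)$. This gives
\[
\EE\,\cR(\Omega)\lesssim\frac{H\sqrt d}m\Big(\gamma\sigma\sqrt D+\gamma^2\log(2+D)+\gamma\sigma\sqrt{\log2d}\Big).
\]
When $D$ is admissible, the right side is $O(\gamma\sigma H/\sqrt m)$. Apply Markov's inequality to both $|\Omega|$ and the risk of the estimator. With probability at least $1/2$, the pattern has at most $m$ entries and risk $O(\gamma\sigma H/\sqrt m)$.

\subsection{Lower bound}
Fix any $\Omega$ with $|\Omega|\le m$. We may assume $\sigma>0$ and, by transposing, $\sum_i\sqrt i\,p_i\ge H/2$. For $0\le t\le\lfloor\log_2d\rfloor$, let $J_t=I_t$ and $n_t=|I_t|$, so that $2^{t-1}\le n_t\le2^t$. Put
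\[
\pi_t=p_{2^t},\qquad x_t=n_t\pi_t,\qquad H'=\sum_t2^{t/2}x_t,\qquad D_t=\frac{m\,2^{t/2}\pi_t}{H'} .
\]
Every row in $J_t$ has weight at least $\pi_t$, and $\sum_tn_tD_t=m$. The rows with $2^t\le i<2^{t+1}$ contribute at most $2\sqrt2\cdot2^{t/2}x_t$ to $\sum_i\sqrt i\,p_i$. Therefore $H'\ge H/6$. Direct substitution gives
\begin{equation}\label{eq:sub}
\frac{2^{t/2}H'}{2m}\le\frac{x_t}{D_t}\le\frac{2^{t/2}H'}m,\qquad\frac{H'^2}{2m}\le\Gamma\le\frac{H'^2}m .
\end{equation}
In particular $\sigma x_t/(D_t\sqrt\Gamma)\le\sigma\sqrt{2/D}\le\sqrt2\,\gamma$, which verifies \eqref{eq:amp}.

Condition \eqref{eq:sparse} at the entry $(2^t,1)$ gives $2D_tq_1\le3/4$. So a row of $J_t$ lies in $J_t^\circ$ as soon as $|\Omega_i|\le2D_t$. Each remaining row uses more than $2D_t$ entries of $\Omega$, so $\sum_tD_t|J_t\setminus J_t^\circ|\le m/2$. It follows that $\sum_tD_t|J_t^\circ|\ge m/2$. By \eqref{eq:sub},
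\[
\sum_t\frac{x_t}{D_t}\,p(J_t^\circ)\ge\frac{H'}{2m}\sum_t2^{t/2}\pi_t|J_t^\circ|
=\frac{H'^2}{2m^2}\sum_tD_t|J_t^\circ|\ge\frac{H'^2}{4m}.
\]
Lemma~\ref{lem:lower} now gives $\cR(\Omega)\gtrsim\gamma\sigma H'/\sqrt m\gtrsim\gamma\sigma H/\sqrt m$.\qed

\section{Case study: uniform weights}\label{sec:flat}
In this section we prove Theorem~\ref{thm:flat}.

\subsection{Upper bound}
The zero estimator has loss at most $\gamma^2$. For the other bound, use \eqref{eq:propupper} with $m=Dd/4$. Here $G=d+1$, so $D_*\le D$, and
\[
\EE\,\cR(\Omega)\lesssim\frac{\gamma\sigma}{\sqrt D}+\frac{\gamma^2\log D}D .
\]
By Markov's inequality, with probability at least $1/2$ the pattern has at most $Dd$ entries and risk of at most this order.

\subsection{Lower bound}
For uniform weights $H\ge\frac43\sqrt d$, so \eqref{eq:sparse} holds with $m=Dd$ whenever $D\le d/12$. Theorem~\ref{thm:best} then gives $\cR(\Omega)\gtrsim\gamma\sigma/\sqrt D$ for all $\sigma\le\gamma\sqrt D$ and all $|\Omega|\le Dd$. The risk is nondecreasing in $\sigma$, because an estimator can add noise of its own. Hence $\cR(\Omega)\gtrsim\min\{\gamma^2,\gamma\sigma/\sqrt D\}$ for every $\sigma$. Together with Lemma~\ref{lem:color}, this completes the proof.\qed

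\begin{remark}[The price of universality]
The logarithm in Theorem~\ref{thm:flat} disappears if $\bM$ is fixed before the samples are drawn. This is the standard online-to-batch conversion, applied to the potential of \cite{Christiano,MHT}; we include the argument for comparison.

Take $\sigma=0$ and rescale so that $\gamma=1$. Draw entries $e_1,\dots,e_m$ independently from the distribution $\bp\bq^T$. Let $\bA^{(u)}$ maximize $\Phi$ over $\cK$ subject to $A_e=M_e$ for $e\in\{e_1,\dots,e_u\}$. By \eqref{eq:drop},
\[
\sum_{u=0}^{m-1}\big(A^{(u)}_{e_{u+1}}-M_{e_{u+1}}\big)^2\le16d\log2\le12d .
\]
Output the off-diagonal block of $\bA^{(u)}$ for a uniformly random $u\in\{0,\dots,m-1\}$. Since $e_{u+1}$ is independent of $\bA^{(u)}$, the expected loss is at most $12\gamma^2d/m$ after undoing the rescaling. For uniform weights this is $12\gamma^2/D$. By Lemma~\ref{lem:color}, when $2\le D\le d/12$, every fixed pattern of the same size is worse by a factor of order at least $\log D$.
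\end{remark}

\end{document}
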